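# Weight Based Sample Distortion Bounds for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample distortion (SD) function of an i.i.d. source is the least mean squared error achievable by a linear encoder and an arbitrary decoder at sampling ratio $\delta$. We derive two lower bounds on it. Together they strictly improve the entropy based bound of Guo and Davies for every non-Gaussian source of finite entropy and every $\delta\in(0,1)$. The first bound also dominates their model based bound, and it has matching upper bounds. It determines the SD function of every log-concave source within an absolute constant factor, uniformly in $\delta$. For smooth sources it gives the exact first and second order terms as $\delta\to1$. For heavy tailed generalized Gaussian sources it gives the exact decay exponent. Finally, the SD function of the exponential source is found exactly at infinitely many sampling ratios.

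## I. Introduction

Bayesian compressed sensing (CS) is well understood when the sensing matrix is Gaussian. State evolution describes the Bayesian approximate message passing (BAMP) decoder [2], and the replica formula for the optimal decoder has been proved under conditions on the prior [3], [4]. Much less is known when the matrix may be designed for the source.

Guo and Davies [1] formulated this question through the SD function. Their main theorem is the entropy based bound (EBB), which they supplemented with a model based bound (MBB) for Gaussian scale mixtures. For a non-Gaussian source the EBB is exponentially small in $1/(1-\delta)$, and they left open how closely it can be approached.

Wu and Verdú [5] found the optimal thresholds for exact and robust recovery of discrete-continuous mixtures, which do not determine the distortion below the threshold. Bayesian Cramér–Rao bounds have been applied to CS in [6], [7]. In our setting the standard one gives $(1-\delta)/J$, where $J$ is the Fisher information. It is loose at low sampling ratios and vanishes when $J=\infty$, as happens for the generalized Gaussian example of [1]. Recently Wu [8] solved the analogous problem over the binary field, by an argument specific to Bernoulli sources.

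### Main Contributions

Our main result is the *weight based bound* (WBB), which holds for every matrix and is computed from a scalar weight function. Weighted Cramér–Rao inequalities are classical [9], [10]. The new step is a matrix weight, assembled from the null spaces of all column submatrices of the encoder, whose cost is controlled by the number of rows alone. For symmetric sources a cross term cancels by parity, in the spirit of Klartag's work on unconditional measures [11].

We also give a smoothed version of the EBB. The larger of our two bounds is strictly above the EBB unless the source is Gaussian.

We then prove that the WBB is tight up to an absolute constant for all log-concave sources, and tight to second order at high sampling ratios for smooth sources. The second result shows that, for a class of skewed sources, Gaussian encoders are strictly suboptimal with any decoder. This remains true after the zeroing procedure of [1] or spatial coupling.

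Section II states the lower bounds and Section III their tightness. Section IV treats the image coefficient models of [1], and Section V concludes. The longer proofs are in the appendices.

## II. Sample Distortion Framework

### A. Definitions and Known Bounds

Let $\mathbf x\in\mathbb R^n$ have i.i.d. entries distributed as $X$, with zero mean and unit variance unless stated otherwise. Write $p$ for the density of $X$, if it has one, and $Z$ for an independent standard Gaussian. Throughout, $\epsilon=1-\delta$ and logarithms are natural. The SD function is
$$
D(\delta)=\inf\ \frac1n\,\mathbb E\|\mathbf x-\Delta(\Phi\mathbf x)\|^2 ,
$$
where the infimum is over $n$, matrices $\Phi\in\mathbb R^{m\times n}$ with $m\le\delta n$, and decoders $\Delta$. Smooth compactly supported maps are dense in $L^2$ of the law of $\Phi\mathbf x$, so smooth, Lipschitz and measurable decoders give the same value. The function $D$ is convex [1, Theorem 2].

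With the entropy power $N(X)=e^{2h(X)}/(2\pi e)$, Theorem 1 of [1] reads
$$
D(\delta)\ge D_{\rm EBB}(\delta)=\epsilon\,N(X)^{1/\epsilon}.
$$
For a Gaussian scale mixture $X=\sqrt\tau Z$, the MBB is
$$
D_{\rm MBB}(\delta)=\min\{\mathbb E[\tau(1-f(\tau))]:\ 0\le f\le1,\ \mathbb Ef(\tau)=\delta\}. \tag{1}
$$
We put $J=J(X)=\int p'^2/p$ if $p$ is absolutely continuous, and $J=\infty$ otherwise.

### B. SD Function for BAMP

Let $\operatorname{mmse}(s)$ be the minimum mean squared error of $X$ given $\sqrt sX+Z$. Let $D_{\rm BAMP}(\delta)$ be the limit of the decreasing sequence $D_0=1$, $D_{k+1}=\operatorname{mmse}(\delta/D_k)$. When the limit is positive,
$$
s\operatorname{mmse}(s)=\delta\quad\text{for } s=\delta/D_{\rm BAMP}(\delta). \tag{2}
$$
Since $\operatorname{mmse}(s)\le1/(1+s)$, we have $D_{\rm BAMP}(\delta)\le\epsilon$.

If the scalar posterior means are Lipschitz, the error of the $k$th BAMP iterate with a Gaussian encoder tends almost surely to $D_k$ [2, Theorem 1]. Projecting the estimate onto the ball of radius $2\sqrt n$ makes the error uniformly integrable. Hence $D\le D_{\rm BAMP}$ for such sources.

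### C. SD Lower Bounds

**Definition 1.** Functions $w,\psi$ with $\mathbb Ew(X)^2<\infty$ and $\mathbb E\psi(X)^2<\infty$ form a *Stein pair* if
$$
\mathbb E[\psi(X)f(X)]=\mathbb E[w(X)f'(X)] \tag{3}
$$
for every $C^1$ function $f$ with bounded derivative. If $\mathbb Ew\ne0$, its parameters are
$$
a=\frac{(\mathbb Ew)^2}{\mathbb Ew^2},\qquad \nu=\frac{\mathbb E\psi^2}{\mathbb Ew^2},\qquad \gamma=\frac{\mathbb E[w\psi]}{\mathbb Ew^2}.
$$

When $wp$ is absolutely continuous, integration by parts gives $\psi=-(wp)'/p$. If $X$ is symmetric, $w$ is even and $\psi$ is odd, then $\gamma=0$.

**Theorem 1 (weight based bound).** *For every source, every Stein pair with $\mathbb Ew\neq0$, and every $\delta<a$,*
$$
D(\delta)\ \ge\ \frac{(a-\delta)^2}{(a-\delta)\nu+\delta\gamma^2}. \tag{4}
$$
*Suppose further that $\Phi$ is random, independent of $\mathbf x$, and that its law is unchanged when any one column is negated. Then every decoder, even one that knows $\Phi$, has expected distortion at least*
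$$
\frac{a-\delta}{\nu}=\frac{(\mathbb Ew)^2-\delta\,\mathbb Ew^2}{\mathbb E\psi^2}. \tag{5}
$$

The proof is in Appendix A. When $\gamma=0$, the bounds (4) and (5) coincide. We write $D_{\rm WBB}(\delta)$ for the supremum of (4) over Stein pairs with $a>\delta$, taken to be zero if there are none. It is nonincreasing in $\delta$. The constant weight $w=1$ gives the Cramér–Rao bound $\epsilon/J$.

**Theorem 2 (smoothed entropy bound).** *If $h(X)$ is finite, then*
$$
D(\delta)\ge D_{\rm SEB}(\delta)=\epsilon\,\sup_{v\ge0}\Big[N(X)^{\delta/\epsilon}\,N(X+\sqrt vZ)-v\Big]. \tag{6}
$$

The proof is in Appendix B. The choice $v=0$ is the EBB.

### D. Comparison with the EBB and MBB

**Corollary 1.** *If $X$ is not Gaussian and $h(X)$ is finite, then $\max(D_{\rm WBB},D_{\rm SEB})>D_{\rm EBB}$ at every $\delta\in(0,1)$.*

*Proof.* By de Bruijn's identity and lower semicontinuity of Fisher information, the lower right derivative of $N(X+\sqrt vZ)$ at $v=0$ is at least $N(X)J$. So if $N(X)^{1/\epsilon}J>1$, a small $v>0$ in (6) beats the EBB.

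Otherwise $J<\infty$ and $D_{\rm EBB}\le\epsilon/J$. Let $\psi_0=-p'/p$, let $I$ be a component of the open set $\{p>0\}$, and let $\varphi\in C_c^\infty(I)$. The Stein pair $(1+t\varphi/p,\ \psi_0-t\varphi'/p)$ has $a=1-O(t^2)$, $\gamma=O(t)$ and
$$
\nu=J-2t\int\varphi'(x)\,(\psi_0(x)-Jx)\,dx+O(t^2).
$$
If the integral is nonzero for some $\varphi$, then (4) exceeds $\epsilon/J$ for a small $t$ of suitable sign. If it always vanishes, then $\psi_0-Jx$ is constant on $I$, so $p$ is proportional to a Gaussian density there. As $p$ is continuous, $I$ can have no finite endpoint, and $X$ is Gaussian. ∎

**Corollary 2.** *Let $X=\sqrt\tau Z$ and $0<\delta<\mathbb P(\tau>0)$. Let $s$ solve $\mathbb E[s\tau/(1+s\tau)]=\delta$. Then*
$$
D_{\rm WBB}(\delta)\ge\mathbb E\frac{\tau}{1+s\tau}\ge D_{\rm MBB}(\delta). \tag{7}
$$
*The last inequality is strict unless $\tau$ takes only one positive value.*

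*Proof.* Put $g=\tau/(1+s\tau)$. Gaussian integration by parts, given $\tau$, shows that $w=\mathbb E[g|X]$ and $\psi=\mathbb E[X/(1+s\tau)|X]$ form a Stein pair. It has $\gamma=0$ by symmetry. Jensen's inequality gives
$$
\mathbb Ew^2\le\mathbb Eg^2,\qquad \mathbb E\psi^2\le\mathbb E\frac{\tau}{(1+s\tau)^2}=\mathbb Eg-s\,\mathbb Eg^2 .
$$
Since $\delta=s\,\mathbb Eg$, the value of (5) is at least $\mathbb Eg$.

This is the objective in (1) at $f=sg$, which lies strictly between $0$ and $1$ on $\{\tau>0\}$. If $\tau$ is not constant there, moving some mass of $f$ to larger $\tau$ lowers the objective. ∎

The equation for $s$ is the noiseless form of the Tse–Hanly equation for random matrices and known variances [12]. Here it yields a converse for every matrix.

## III. Tightness of the Lower Bound

### A. Log-Concave Sources

**Theorem 3.** *There is an absolute constant $C$ such that, for every log-concave source and every $\delta\in(0,1)$,*
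$$
D_{\rm BAMP}(\delta^{1/3})\le D_{\rm WBB}(\delta)\le D(\delta)\le D_{\rm BAMP}(\delta)\le C\,D_{\rm WBB}(\delta).
$$
*If the source is symmetric, $\delta^{1/3}$ can be replaced by $\delta^{1/2}$.*

The proof is in Appendix C, where no effort is made to optimize $C$. Thus no encoder-decoder pair beats the Gaussian encoder with BAMP by more than a fixed factor on this class. In contrast, that proof shows that $D(\delta)$ decays at most polynomially in $\epsilon$. So $D_{\rm EBB}/D\to0$ as $\delta\to1$ for every non-Gaussian member of the class.

### B. High Sampling Ratios

The *difference encoder* of length $k$ measures $x_i-x_1$ for $2\le i\le k$, so its sampling ratio is $1-1/k$. Call $\theta:\mathbb R^k\to\mathbb R$ equivariant if $\theta(\mathbf x+t\mathbf 1)=\theta(\mathbf x)+t$. For such $\theta$, the estimate $\hat x_i=x_i-\theta(\mathbf x)+\mathbb E\theta(\mathbf x)$ depends only on the measurements. Therefore
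$$
D(1-1/k)\le\operatorname{Var}\theta(\mathbf x). \tag{8}
$$

**Theorem 4.** *Let $p=e^{-V}$ have all moments finite, where $V\in C^4(\mathbb R)$ and its first four derivatives grow at most polynomially. Put $H=\operatorname{Var}V''(X)$ and $\kappa=\mathbb EV'''(X)$. As $\delta\to1$,*
$$
D(\delta)=\frac{\epsilon}{J}+\Big(\frac{H}{J^3}-\frac{\kappa^2}{2J^4}\Big)\epsilon^2+O(\epsilon^{5/2}). \tag{9}
$$
*The WBB has the same expansion, and time sharing between difference encoders attains it. Every random encoder covered by (5) has distortion at least $\epsilon/J+H\epsilon^2/J^3-O(\epsilon^3)$.*

The proof is in Appendix D. The upper bound is the classical second order variance of an efficient location estimator [13]. The new statement is that no matrix of any size does better.

The last assertion covers all matrices with independent centred Gaussian entries of arbitrary variances, including zeroed and spatially coupled ones. If $\kappa\ne0$, all of these are strictly suboptimal for $\delta$ close to one.

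### C. The Exponential Source

For one source, the identity behind Theorem 1 can be combined with translation invariance to give exact values.

**Theorem 5.** *For the exponential source of unit variance, $\epsilon^2\le D(\delta)\le\frac98\epsilon^2$. Moreover $D(1-1/k)=1/k^2$ for every integer $k\ge1$.*

The proof is in Appendix E.

## IV. Examples

### A. Two-State Gaussian Mixture

The density $\lambda\mathcal N(0,\sigma_L^2)+(1-\lambda)\mathcal N(0,\sigma_S^2)$ satisfies Theorem 4 with $\kappa=0$, after rescaling. This gives its SD function to second order.

The improvement can also be large at moderate sampling ratios. Take $\delta=\lambda$ and let $\sigma_S\to0$. Then (7) is asymptotic to $\sqrt{\lambda(1-\lambda)}\,\sigma_L\sigma_S$. The MBB equals $(1-\lambda)\sigma_S^2$. The EBB is also $O(\sigma_S^2)$, because $h(X)\le h(X|\tau)+\log2$.

### B. Generalized Gaussian Distribution

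**Corollary 3.** *If $p(x)\propto e^{-|x|^\alpha}$ with $0<\alpha<1/2$, then $D_{\rm WBB}$, $D$ and $D_{\rm BAMP}$ are all of exact order $\epsilon^{2/(2\alpha+1)}$ as $\delta\to1$.*

For the value $\alpha=0.4$ used in [1], the SD function therefore has order $(1-\delta)^{10/9}$.

*Proof.* Constants here depend on $\alpha$. For the lower bound take $w=\min(1,p(t)/p)$, so that $\gamma=0$. Since $0\le1-w\le t^\alpha\mathbf 1_{|x|<t}$,
$$
1-a=\min_c\mathbb E(1-cw)^2\le2p(0)t^{2\alpha+1}.
$$
Also $|\psi|=\alpha|x|^{\alpha-1}\mathbf 1_{|x|>t}$, so $\nu\le Ct^{2\alpha-1}$ for small $t$. Choose $t$ with $2p(0)t^{2\alpha+1}=\epsilon/2$. Then (4) is at least $ct^2$, as required.

For the upper bound, $|\log p(x)-\log p(y)|\le|x-y|^\alpha$ implies that posterior variances in Gaussian noise are bounded. The posterior means are thus Lipschitz, and $D\le D_{\rm BAMP}$.

Put $v=D_{\rm BAMP}(\delta)/\delta$, which tends to zero. Brown's identity $\operatorname{mmse}(1/v)=v-v^2J(X+\sqrt vZ)$ and (2) give $\epsilon=vJ(X+\sqrt vZ)$. Let $\phi_v$ be the $\mathcal N(0,v)$ density. For $y\in[\sqrt v,2\sqrt v]$,
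$$
|(p*\phi_v)'(y)|=\int_0^\infty|p'(x)|\,[\phi_v(y-x)-\phi_v(y+x)]\,dx\ge cv^{(\alpha-1)/2},
$$
by restricting $x$ to the same interval. As $p*\phi_v\le p(0)$, we obtain $J(X+\sqrt vZ)\ge cv^{\alpha-1/2}$. Hence $v\le C\epsilon^{2/(2\alpha+1)}$. ∎

### C. Laplace Distribution

For $p(x)=e^{-|x|}/2$, put $y=\sqrt\epsilon$ and $\beta=1/y-1$. Take $w=1-ye^{-\beta|x|}$, for which $\psi=\operatorname{sgn}(x)(1-e^{-\beta|x|})$. Then
$$
\mathbb Ew=\delta,\qquad \mathbb Ew^2=1-2y^2+\frac{y^3}{2-y},\qquad \mathbb E\psi^2=\frac{2(1-y)^2}{2-y},
$$
and (4) equals $y^2+y^3$. After rescaling to unit variance,
$$
D(\delta)\ge\tfrac12\big[(1-\delta)+(1-\delta)^{3/2}\big]. \tag{10}
$$

**Table I.** Bounds for the unit variance Laplace source.

| $\delta$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| MBB | 0.670 | 0.339 | 0.153 | 0.050 | 0.005 |
| Cramér–Rao | 0.450 | 0.350 | 0.250 | 0.150 | 0.050 |
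| EBB | 0.766 | 0.569 | 0.374 | 0.185 | 0.024 |
| Bound (10) | **0.877** | **0.643** | **0.427** | **0.232** | **0.066** |
| Linear decoder (achievable) | 0.900 | 0.700 | 0.500 | 0.300 | 0.100 |

## V. Conclusion

We have strictly improved the EBB for all non-Gaussian sources of finite entropy, and the MBB for all scale mixtures with more than one positive variance. The SD function is now known up to an absolute constant for log-concave sources, to second order at high sampling ratios for smooth sources, and exactly at the ratios $1-1/k$ for the exponential source. Its exact value for heavy tailed sources at intermediate ratios remains open.

## Appendix A: Proof of Theorem 1

Multiplying the pair by $\mathbb Ew/\mathbb Ew^2$ leaves $a,\nu,\gamma$ unchanged, so we may assume $\mathbb Ew=\mathbb Ew^2=a$. Taking $f=1$ and $f=x$ in (3) gives $\mathbb E\psi=0$ and $\nu>0$. Thus
$$
\begin{gathered}
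\mathbb E[w(1-w)]=0,\qquad \mathbb E(1-w)^2=1-a,\qquad \mathbb E\psi^2=a\nu,\\
\mathbb E[w\psi]=-\mathbb E[(1-w)\psi]=a\gamma .
\end{gathered}\tag{11}
$$

For $S\subseteq\{1,\dots,n\}$, let $K_S$ consist of the vectors in $\ker\Phi$ supported on $S$. Let $Q^S$ be the orthogonal projection onto $K_S$. Put $\pi(S)=a^{|S|}(1-a)^{n-|S|}$. Since $\dim K_S\ge|S|-m$,
$$
\bar k:=\sum_S\pi(S)\dim K_S\ge(a-\delta)n. \tag{12}
$$
With $\mathbf e_i$ the standard basis vectors, define
$$
W=\sum_S\sum_{i\in S}f_{S,i}\,Q^S\mathbf e_i,\qquad
f_{S,i}=\psi(x_i)\prod_{j\in S\setminus i}w(x_j)\prod_{j\notin S}(1-w(x_j)).
$$
By independence, $W$ is square integrable.

*Step 1: correlation with the error.* Let $\mathbf r=\mathbf x-\Delta(\Phi\mathbf x)$, with $\Delta$ smooth and compactly supported. Apply (3) in the variable $x_i$ to the term indexed by $(S,i)$. As $Q^S\mathbf e_i=0$ for $i\notin S$, summing gives
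$$
\mathbb E\langle\mathbf r,W\rangle=\sum_S\mathbb E\Big[\prod_{j\in S}w(x_j)\prod_{j\notin S}(1-w(x_j))\ \operatorname{tr}(Q^S\nabla\mathbf r)\Big].
$$
Here $\nabla\mathbf r=I-(\nabla\Delta)\Phi$ and $\Phi Q^S=0$, so the trace is the constant $\dim K_S$. Hence
$$
\mathbb E\langle\mathbf r,W\rangle=\bar k. \tag{13}
$$
By density, (13) holds for every decoder with finite distortion.

*Step 2: the second moment.* By (11), $\mathbb E[f_{S,i}f_{S',j}]$ vanishes unless $S$ and $S'$ agree outside $\{i,j\}$. Two cases remain.

- If $i=j$, then $S=S'$ and the expectation is $\nu\pi(S)$. These terms contribute $\nu\bar k$ to $\mathbb E\|W\|^2$.
- If $i\ne j$, put $U=S\cup S'$. Then $S\in\{U,U\setminus j\}$ and $S'\in\{U,U\setminus i\}$. The expectation is $\pm\gamma^2\pi(U)$, with one minus sign for each of $S,S'$ that differs from $U$.

Therefore $\mathbb E\|W\|^2=\nu\bar k+\gamma^2\Gamma$, where
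$$
\Gamma=\sum_U\pi(U)\sum_{\substack{i,j\in U\\ i\ne j}}\big\langle(Q^U-Q^{U\setminus j})\mathbf e_i,\ (Q^U-Q^{U\setminus i})\mathbf e_j\big\rangle .
$$

*Step 3: the cross term.* Fix $U$ and write $Q=Q^U$. The space $K_{U\setminus j}$ is the orthogonal complement of $Q\mathbf e_j$ in $K_U$. So indices with $Q_{jj}=0$ contribute nothing, and we omit them. For the others,
$$
(Q^U-Q^{U\setminus j})\mathbf e_i=\frac{Q_{ij}}{Q_{jj}}\,Q\mathbf e_j .
$$
The inner product in $\Gamma$ is thus $Q_{ij}^3/(Q_{ii}Q_{jj})$. We have $|Q_{ij}|\le(Q_{ii}+Q_{jj})/2$ and $\sum_{j\ne i}Q_{ij}^2=Q_{ii}(1-Q_{ii})$. Consequently
$$
\sum_{i\ne j}\frac{Q_{ij}^3}{Q_{ii}Q_{jj}}\le\sum_{i\ne j}\frac{Q_{ij}^2}{Q_{ii}}=\sum_i(1-Q_{ii})\le|U|-\dim K_U\le m .
$$
So $\Gamma\le\delta n$. By (13) and the Cauchy–Schwarz inequality,
$$
\mathbb E\|\mathbf r\|^2\ge\frac{\bar k^2}{\nu\bar k+\gamma^2\delta n}.
$$
The right side increases with $\bar k$, so (12) gives (4).

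*Step 4: random encoders.* For each fixed $\Phi$, expanding $\mathbb E\|\mathbf r-W/\nu\|^2\ge0$ gives
$$
\mathbb E\|\mathbf r\|^2\ge\bar k/\nu-\gamma^2\Gamma/\nu^2 .
$$
Negating column $i$ negates $Q^U_{ij}$ for $j\ne i$ and preserves the diagonal of $Q^U$. Each term of $\Gamma$ is bounded, and so has mean zero over $\Phi$. Averaging and using (12) proves (5). ∎

## Appendix B: Proof of Theorem 2

We use the following form of the Zamir–Feder inequality [14], [15]. If $\Phi$ has orthonormal rows and $\boldsymbol\xi$ has independent entries with finite variances and entropies, then
$$
h(\Phi\boldsymbol\xi)\ge\sum_i\|\Phi\mathbf e_i\|^2h(\xi_i).
$$

Since $N(X)\le1$, the right side of (6) is nonincreasing in $\delta$. We may therefore assume that $\Phi$ has exactly $m=\delta n$ orthonormal rows. Complete them to an orthonormal basis by the $k=n-m$ rows of $B$.

The case $v=0$ is the EBB, so fix $v>0$. Put $\mathbf u=\mathbf x+\sqrt v\,\mathbf z$, with $\mathbf z$ standard Gaussian. If a decoder has distortion $d$, then $\mathbb E\|B\mathbf u-B\Delta(\Phi\mathbf x)\|^2\le nd+kv$. As in [1], the Gaussian maximum entropy bound gives
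$$
h(\Phi\mathbf x,B\mathbf u)\le\frac m2\log(2\pi e)+\frac k2\log\big(2\pi e(v+d/\epsilon)\big).
$$
On the other hand, $\Phi\mathbf z$ is independent of $(\mathbf x,B\mathbf z)$, and the entries of $\mathbf x$ are independent given $\mathbf u$. Hence
$$
\begin{aligned}
h(\Phi\mathbf x,B\mathbf u)&=h(\mathbf u)+h(\Phi\mathbf x|\mathbf u)-m\,h(\sqrt vZ)\\
&\ge n\,h(u_1)+m\,h(x_1|u_1)-m\,h(\sqrt vZ)\\
&=k\,h(u_1)+m\,h(X).
\end{aligned}
$$
Combining the two estimates gives $N(X)^\delta N(X+\sqrt vZ)^\epsilon\le(v+d/\epsilon)^\epsilon$, which is (6). ∎

## Appendix C: Proof of Theorem 3

Fix $s>0$. Put $Y=\sqrt sX+Z$, $\xi=\sqrt s\,(X-\mathbb E[X|Y])$ and $b=\mathbb E\xi^2=s\operatorname{mmse}(s)\in(0,1)$.

*Step 1: the posterior Stein kernel.* Given $Y$, the variable $\xi$ has a density $q=e^{-U}$ on an interval $(l,r)$, with $U'(t)-t$ nondecreasing. Let $F$ be its distribution function, and define
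$$
T=\frac1{q(\xi)}\int_\xi^r t\,q(t)\,dt\ \ge0 .
$$
Fubini's theorem gives $\mathbb E[\xi f(\xi)|Y]=\mathbb E[Tf'(\xi)|Y]$ for $C^1$ functions with $f'$ of polynomial growth.

It is known that $T\le1$ (see [16]), and we recall the reason. Nondecreasing functions are positively correlated. So, conditionally on $Y$,
$$
\begin{aligned}
\int_x^r tq(t)\,dt&\le\operatorname{Cov}(U'(\xi),\mathbf 1_{\xi>x})\\
&=q(x)-F(x)q(r-)-(1-F(x))q(l+)\le q(x).
\end{aligned}
$$
In particular $\mathbb E[\xi^2|Y]=\mathbb E[T|Y]\le1$. The posterior mean is therefore Lipschitz, and $D_{\rm BAMP}\ge D\ge D_{\rm EBB}>0$.

*Step 2: the weight.* By Step 1, $w=\mathbb E[T|X]$ and $\psi=\sqrt s\,\mathbb E[\xi|X]$ form a Stein pair. We have $0\le w\le1$ and $\mathbb Ew=b$, so $a\ge b$.

Let $\hat Z=\mathbb E[Z|Y]=\xi+Z$. It is orthogonal to $\xi$, so $\mathbb E\hat Z^2=1-b$. Also $\mathbb E[\hat Z|X]=\mathbb E[\xi|X]$. Thus $\psi=\sqrt s\,\mathbb E[(1-b)\xi+b\hat Z\,|\,X]$, which gives
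$$
\mathbb E\psi^2\le sb(1-b),\qquad \frac a\nu=\frac{b^2}{\mathbb E\psi^2}\ge\frac{\operatorname{mmse}(s)}{1-b}.
$$
Since $\mathbb E\psi=0$, the Cauchy–Schwarz inequality gives $\gamma^2\le(1-a)\nu$. For $\delta<b$, inequality (4) now yields
$$
D_{\rm WBB}(\delta)\ge\frac a\nu\,\frac{(1-\delta/a)^2}{1-\delta}\ge\operatorname{mmse}(s)\,\frac{(1-\delta/b)^2}{(1-b)(1-\delta)} .
$$
By (2), we can choose $s$ so that $b=\delta^{1/3}$ and $\operatorname{mmse}(s)=D_{\rm BAMP}(b)$. The last fraction is then $(1+b)^2/(1+b+b^2)\ge1$. This proves the first inequality of the theorem.

For a symmetric source $\gamma=0$, and (4) is at least $\operatorname{mmse}(s)(1-\delta/b)/(1-b)$. In this case take $b=\delta^{1/2}$.

*Step 3: regularity of $D_{\rm BAMP}$.* Put $g(y)=1-\mathbb E[\xi^2|Y=y]$ and $G=\mathbb E[g(Y)(1-g(Y))]$. Differentiating the Gaussian likelihood gives
$$
g=-(\log p_Y)'',\qquad g'(Y)=-\mathbb E[\xi^3|Y]=-2\,\mathbb E[T\xi|Y].
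$$
We have $g>0$. Otherwise $T\equiv1$ for some $y$, that posterior would be a unit variance Gaussian, and $\log p$ would be affine on $\mathbb R$.

Since $T\in[0,1]$ has conditional mean $1-g$, its conditional variance is at most $g(1-g)$. Hence $g'^2\le4g(1-g)^2$. The Brascamp–Lieb inequality [17] states that $\operatorname{Var}f(Y)\le\mathbb E[f'(Y)^2/g(Y)]$. With $f=g^2$ it gives
$$
\operatorname{Var}(g^2)\le16\,\mathbb E[g^2(1-g)^2]\le4G .
$$
Also $\operatorname{Var}(g-g^2)\le G/4$. By the triangle inequality $\operatorname{Var}g\le\frac{25}4G$, and so
$$
b(1-b)=G+\operatorname{Var}g\le8G .
$$
The identity $\operatorname{mmse}'(s)=-\mathbb E[\operatorname{Var}(X|Y)^2]$ of [18] gives $s\,b'(s)=G$. Therefore
$$
\frac{d}{d\log s}\log\frac b{1-b}\ge\frac18 . \tag{14}
$$

Let $\delta\ge1/2$. Passing from $b=\delta$ to $b=\delta^{1/3}$ multiplies $b/(1-b)$ by $1+\delta^{-1/3}+\delta^{-2/3}<4$. By (14), it multiplies $s$ by at most $4^8$. Since $D_{\rm BAMP}(b)=b/s$,
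$$
D_{\rm WBB}(\delta)\ge D_{\rm BAMP}(\delta^{1/3})\ge4^{-8}D_{\rm BAMP}(\delta).
$$

For $\delta<1/2$, we have $D_{\rm BAMP}(\delta)\le1$ and
$$
D_{\rm WBB}(\delta)\ge D_{\rm WBB}(1/2)\ge4^{-8}D_{\rm EBB}(1/2)=4^{-8}N(X)^2/2 .
$$
A log-concave density of unit variance is at most $1$ [19], so $N(X)\ge1/(2\pi e)$. This completes the proof. ∎

## Appendix D: Proof of Theorem 4

Integration by parts gives $\mathbb EV'=0$, $\mathbb EV'^2=\mathbb EV''=J$ and $\mathbb E[V'V'']=\kappa$. Set
$$
\eta=\frac{\kappa}{2J^2}V'-\frac{V''-J}{J},\qquad R=\frac HJ-\frac{\kappa^2}{2J^2}.
$$
Direct calculation gives $\mathbb E\eta=0$ and
$$
J\,\mathbb E\eta^2+(\mathbb E[\eta V'])^2=-\mathbb E[\eta V'']=R. \tag{15}
$$

*Lower bound.* Take $w=1+\epsilon\eta$ and $\psi=wV'-w'$. Then
$$
\begin{aligned}
a-\delta&=\epsilon(1-\epsilon\,\mathbb E\eta^2)+O(\epsilon^4),\\
\nu&=J+2\epsilon\,\mathbb E[\eta V'']+O(\epsilon^2),\\
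\gamma&=\epsilon\,\mathbb E[\eta V']+O(\epsilon^2).
\end{aligned}
$$
By (15), the right side of (4) is
$$
\frac{\epsilon}{J-\epsilon R+O(\epsilon^2)}=\frac\epsilon J+\frac{R\epsilon^2}{J^2}+O(\epsilon^3).
$$
For random encoders, use (5) with $\eta=-(V''-J)/J$ instead. The same calculation holds with $H/J$ in place of $R$.

*Upper bound.* Bars denote averages over $x_1,\dots,x_k$, and orders of random variables are meant in every $L^q$ with $q<\infty$. Put $A=\overline{V'}$ and $B=\overline{V''}-J$. Then $A$, $B$, $\bar x$ and $\overline{V'''}-\kappa$ are all $O(k^{-1/2})$. Define
$$
M(t)=t+\frac1{kJ}\sum_iV'(x_i-t),\qquad \theta=M(M(\bar x)).
$$
The estimator $\theta$ is equivariant. For any random $t=O(k^{-1/2})$, Taylor's theorem and Hölder's inequality give
$$
M(t)=\frac{A-Bt+\kappa t^2/2}{J}+O(k^{-3/2}).
$$
Applying this twice gives $M(\bar x)=A/J+O(k^{-1})$, and then
$$
\theta=A/J+A\bar\eta/J+O(k^{-3/2}).
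$$
Equivariance implies $\sum_i\partial_i\theta=1$, so integration by parts gives $\mathbb E[\theta A]=1/k$. As $\mathbb EA^2=J/k$, the variable $\theta-A/J$ is uncorrelated with $A$. Expanding the product of averages and using (15), we find $\operatorname{Var}(A\bar\eta)=R/k^2+O(k^{-3})$. Hence
$$
\operatorname{Var}\theta=\frac1{kJ}+\frac{R}{J^2k^2}+O(k^{-5/2}).
$$
By (8), this proves (9) when $\epsilon=1/k$. Convexity covers the values between $1/(k+1)$ and $1/k$, since linear interpolation of $\epsilon^2$ adds only $O(\epsilon^4)$. ∎

## Appendix E: Proof of Theorem 5

*Upper bound.* The equivariant estimator $\min_ix_i$ has variance $1/k^2$, so (8) gives $D(1-1/k)\le1/k^2$. The chord of $\epsilon^2$ between $1/(k+1)$ and $1/k$ exceeds $\epsilon^2$ by a factor of at most $(2k+1)^2/(4k(k+1))\le9/8$. Convexity gives the stated bound.

*Lower bound.* For a fixed encoder and a smooth compactly supported decoder, the distortion on the source $X+\sqrt vZ$ is continuous at $v=0$. So it suffices to prove the bound $\epsilon^2$ for the density $p=(e^{-x}\mathbf 1_{x>0})*\phi_v$, for every $v>0$. This density has finite Fisher information and satisfies $p+p'=\phi_v$. Thus $\psi=-p'/p\le1$.

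Let $\mathbf r=\mathbf x-\mathbb E[\mathbf x|\Phi\mathbf x]$ and $d_i=\mathbb Er_i^2$. Since $\mathbf r\in\ker\Phi$, identity (13) with $w=1$ gives
$$
\sum_i\mathbb E[\psi(x_i)r_i]=\dim\ker\Phi\ge\epsilon n. \tag{16}
$$

For $t>0$, the variable $r_i(\mathbf x+t\mathbf e_i)$ is the error of another estimator of $x_i$ from $\Phi\mathbf x$. Its second moment is therefore at least $d_i$. A change of variables gives
$$
\mathbb E\Big[r_i^2\Big(1-e^{-t}\,\frac{p(x_i-t)}{p(x_i)}\Big)\Big]\le(1-e^{-t})\,d_i .
$$
The integrand is nonnegative, because $e^xp(x)$ is increasing. Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives $\mathbb E[(1-\psi(x_i))r_i^2]\le d_i$.

Now $\mathbb Er_i=0$, and $1-\psi$ is nonnegative with mean one. By the Cauchy–Schwarz inequality,
$$
\mathbb E[\psi(x_i)r_i]=-\mathbb E[(1-\psi(x_i))r_i]\le\sqrt{d_i}.
$$
With (16), this gives $\epsilon n\le\sum_i\sqrt{d_i}\le(n\sum_id_i)^{1/2}$. Hence $\frac1n\sum_id_i\ge\epsilon^2$. ∎
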